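# The Memory Required for Nonmanipulable Bayesian Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stewart (2011) showed that a Bayesian tester can separate informed from uninformed forecasters without error if the cumulative squared distance $K_t$ between the true probabilities and her own forecasts diverges almost surely. This paper asks how much she must remember to do so. She sees one-period forecasts and binary outcomes, her verdict depends on the lower limits of finitely many scores, and the expert's memory is unrestricted. Keeping $t+O(\log t)$ bits after $t$ periods suffices for every such prior. If $g(t)\to\infty$, however slowly, there is such a prior for which $t-g(t)$ bits do not. For concave $g$, with $g(t)$ and $t-g(t)$ both growing faster than $\log t$, I find the exact worst-case power over priors satisfying $\liminf K_t/g(t)>\kappa$. It is always the reciprocal of an integer. When $g(t)=o(t)$, it equals $1/\lceil (\ln 2)/(2\kappa)\rceil$.

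## 1 Introduction

Anyone who evaluates a forecaster over a long period must decide what records to keep. The usual choice is a summary, such as a running score or a calibration table. The theory of testing experts generally gives the tester the whole history instead. With that history and a prior, she can do very well. Let $p_t$ be the true probability of the period-$t$ event, and let $\bar p_t$ be her Bayesian forecast. Stewart (2011) constructs a test that almost surely passes an informed expert and fails an uninformed one, provided that

$$K_t=\sum_{s\le t}(p_s-\bar p_s)^2$$

diverges almost surely. I call $K_t$ the informed expert's *edge*.

Stewart's test tracks only two statistics, but computing $\bar p_t$ may require all past outcomes. One might hope that another test, tailored to the prior, could manage with much less. I show that in the worst case almost nothing can be saved. The tests considered may perform arbitrary computations, but must base their verdicts on the lower limits of finitely many scores. Memory of $t+O(\log t)$ bits always delivers Stewart's guarantee. If memory falls short of $t$ bits by an amount tending to infinity, there is a prior with divergent edge under which every test that passes the informed expert with positive probability also passes an uninformed one with positive probability.

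A large enough edge compensates for forgetting, and the trade-off can be found exactly. Define the power of a test as the probability that the informed expert passes, less the highest probability that an uninformed expert can achieve. Suppose that the tester has $t-g(t)$ bits, where $g$ is concave and both $g(t)$ and $t-g(t)$ grow faster than $\log t$. Corollary 1 gives the power she can guarantee over all priors with $\liminf K_t/g(t)>\kappa$ almost surely. Its two extreme cases are

$$\frac1{\lceil (\ln2)/(2\kappa)\rceil}\quad\text{if she forgets }o(t)\text{ bits},\qquad \frac1{\lceil 1/(4\kappa)\rceil-1}\quad\text{if she keeps }o(t)\text{ bits and }\kappa<\tfrac14 .$$

In the first case, error-free testing requires $(\ln 2)/2$ units of edge for each forgotten bit. In the second, it requires an edge of $1/8$ per period. Just below either threshold, the guaranteed power drops from one to one half.

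In the priors that give the lower bounds, part of the future can be deduced from the past. The uninformed expert predicts that part, and the informed expert predicts somewhat more. How much can be deduced is itself determined by the past, in a way that no incomplete record reveals. The tester can therefore see how accurate the expert is, but cannot tell how accurate an uninformed expert should be.

The matching test tries to store a compressed history. If it succeeds, a likelihood comparison is available. If it repeatedly runs out of space, the outcomes must be hard for a Bayesian to predict, and this caps the score that an uninformed expert can earn.

## 2 Related literature

Following Foster and Vohra (1998), Olszewski and Sandroni (2008) and Shmaya (2008) showed that broad classes of tests are manipulable if they must pass the truth for every process. Stewart (2011) avoids this conclusion by using a prior, and his Proposition 1 is the starting point here. Related positive results use learnable representations (Al-Najjar et al. (2010)), calibration (Feinberg and Lambert (2015)), or comparisons between experts (Kavaler and Smorodinsky (2019)). Pomatto (2021) characterizes testable classes of processes and shows that optimal tests compare the expert with a Bayesian observer. These papers do not limit the tester's memory. To my knowledge, neither the memory lower bound nor the trade-off proved below was known.

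Fortnow and Vohra (2009), Hu and Shmaya (2013), and Chung, Lui, and Pass (2013) study computational limits on tests and forecasters. Their tests must accept the truth throughout a large class of processes. Here the test is designed for one known prior, computation is free, and no cryptographic assumption is made.

Hypothesis testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970). Berg, Ordentlich, and Shayevitz (2023) survey the field, and Managoli and Prabhakaran (2026) consider an adversarial version. Cover showed that a few states and a clock distinguish two coins with vanishing error. The tester below also has a clock, yet may need nearly the entire sample.

Several tools are borrowed. Hiding information from an observer with bounded storage is due to Maurer (1992). The use of randomness extractors for this purpose, with a round-by-round replacement argument, follows Nisan and Zuckerman (1996). I also use the standard construction of linear covering codes (see Cohen (1983)) and the square-root martingale from Stewart's proof.

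## 3 The tests

A distribution $P$ on $\{0,1\}^{\mathbb N}$ is drawn from a prior $\mu$, and outcomes $\omega=(\omega_1,\omega_2,\dots)$ are drawn from $P$. Write $\omega^t=(\omega_1,\dots,\omega_t)$ and $\bar P=\int P\,d\mu(P)$. Let $p_t$ and $\bar p_t$ be the probabilities of $\omega_t=1$ given $\omega^{t-1}$ under $P$ and $\bar P$. Throughout, $\log$ has base 2.

Before $\omega_t$ is realized, the expert reports $q_t\in[0,1]$. A *true* expert reports $p_t$. A *false* expert knows $\mu$ and the test. Her strategy $\sigma$ makes $q_t$ a measurable function of $\omega^{t-1}$ and a private random variable independent of $(P,\omega)$.

A *test* consists of:

1. finite sets of states $Z_t$, with $Z_0$ a singleton, and Borel updating rules $z_t=f_t(z_{t-1},q_t,\omega_t)$;
2. finitely many real scores $u_t^1(z_t),\dots,u_t^d(z_t)$, with $d$ independent of $t$;
3. a verdict, pass or fail, that is a Borel function of $(\liminf_t u_t^i)_{i\le d}\in[-\infty,\infty]^d$.

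The test *has memory* $M$ if $|Z_t|\le 2^{M(t)}$ for every $t$. All of its components may depend on $\mu$.

The third item allows verdicts based on upper or lower limits, divergence of a sum, finiteness of the number of alarms, or a decision at a stopping time. Stewart's verdict has this form. Some restriction is needed, since otherwise the sequence of scores could serve as a free archive of the data.

### 3.1 The tester's objective

The *power* of a test $T$ is

$$\Pi(T,\mu)=\Pr(\text{the true expert passes})-\sup_\sigma\Pr(\text{a false expert using }\sigma\text{ passes}).$$

A test is *perfect* if its power is one. Each lower bound below uses a single strategy against all tests, so it also holds if the tester privately randomizes over tests.

A *forgetting rate* is a continuous, concave, strictly increasing, unbounded function $g$ on $[0,\infty)$ with $g(0)=0$ and

$$\gamma=\lim_{t\to\infty} g(t)/t\le1 .$$

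For $\kappa>0$, let $\mathcal P(g,\kappa)$ be the set of priors under which $\liminf_t K_t/g(t)>\kappa$ almost surely.

## 4 Properties of tests with limited memory

Let $H$ be the binary entropy function. For $b\in[0,1/4]$, define

$$\varphi(b)=1-H\big(\tfrac12+\sqrt b\big)=\frac1{\ln2}\sum_{n\ge1}\frac{(4b)^n}{2n(2n-1)}.$$

This is the rate-distortion function of a fair coin at distortion $\frac12-\sqrt b$. It is a convex increasing bijection onto $[0,1]$, with $\varphi'(0)=2/\ln2$.

For a forecast sequence $q$, let $q_s(\omega_s)$ be the probability given to the realized outcome, and set

$$B_t(q)=\sum_{s\le t}\big[\tfrac14-(\omega_s-q_s)^2\big],\qquad L_t(q)=\sum_{s\le t}\log\big(q_s(\omega_s)+s^{-2}\big).$$

Also let

$$A_t=\sum_{s\le t}(\bar p_s-\tfrac12)^2,\qquad I_t=\sum_{s\le t}\varphi\big((\bar p_s-\tfrac12)^2\big).$$

Write $x_t\approx y_t$ for $x_t=(1+o(1))y_t+O(1)$, where the error terms may depend on the realization.

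**Lemma 1.** *For every prior and every false expert with forecasts $q$, almost surely:*

*(a) $B_t(p)-B_t(\bar p)\approx K_t$, $\;B_t(\bar p)\approx A_t$, and $\;t+\log\bar P(\omega^t)\approx I_t$;*

*(b) $B_t(q)\le B_t(\bar p)+O(1)$ and $L_t(q)\le\log\bar P(\omega^t)+O(1)$;*

*(c) $L_t(p)\ge\log\bar P(\omega^t)+K_t-O(1)$.*

*Proof.* Almost surely, a square-integrable martingale converges if its predictable quadratic variation is bounded, and is of smaller order than that variation otherwise (Williams (1991), Sections 12.13–12.14).

Suppose that $\omega_s$ has conditional mean $a_s$ in some filtration and that $b_s\in[0,1]$ is predictable. The identity

$$(\omega_s-b_s)^2-(\omega_s-a_s)^2=(a_s-b_s)^2+2(a_s-b_s)(\omega_s-a_s)$$

then gives $B_t(a)-B_t(b)\approx\sum_{s\le t}(a_s-b_s)^2$. Take $(a,b)=(p,\bar p)$ in the true expert's filtration. Take $(a,b)=(\bar p,\frac12)$ and $(\bar p,q)$ in the false expert's. This proves the three statements about $B_t$.

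Next, $t+\log\bar P(\omega^t)=\sum_{s\le t}\log(2\bar p_s(\omega_s))$. Given $\omega^{s-1}$, the $s$th term has mean $\varphi((\bar p_s-\frac12)^2)$. Its variance, $\bar p_s(1-\bar p_s)\log^2(\bar p_s/(1-\bar p_s))$, is at most an absolute constant times that mean. This completes (a).

The process $2^{L_t(q)}/[\bar P(\omega^t)\prod_{s\le t}(1+2s^{-2})]$ is a nonnegative supermartingale, so it is almost surely bounded. This completes (b).

Finally, Stewart's inequality $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}$ shows that $e^{K_t/2}\sqrt{\bar P(\omega^t)/P(\omega^t)}$ is a nonnegative supermartingale under $P$. Since $L_t(p)\ge\log P(\omega^t)$, (c) follows. $\square$

The tester can track $B_t(q)$ with error less than 2 by rounding the running total down to a multiple of $t^{-2}$ in period $t$. The result takes at most $4t^3$ values. If she also stores $\omega^t$, she can pass the expert exactly when $B_t(q)-B_t(\bar p)\to\infty$. By Lemma 1, **memory $t+3\log t+2$ permits a perfect test whenever $K_t\to\infty$ almost surely.**

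To describe what can be done with less, fix a forgetting rate $g$ and $\kappa>0$ with $4\gamma\kappa<1$. (For larger $\kappa$, the set $\mathcal P(g,\kappa)$ is empty, by Lemma 1(a) and $B_t\le t/4$.) With the convention $1/0=\infty$, define

$$\beta=\begin{cases}\varphi^{-1}(\gamma)/\gamma&\text{if }\gamma>0,\\ (\ln2)/2&\text{if }\gamma=0,\end{cases}\qquad m^*=\left\lceil\frac1\kappa\min\Big\{\beta,\ \frac1{4\gamma}-\kappa\Big\}\right\rceil.\tag{1}$$

**Proposition 1.** *Suppose that $M\ge0$, that $(t-M(t))/g(t)\to1$, and that $\min\{M(t),g(t)\}/\log t\to\infty$. For every $\mu\in\mathcal P(g,\kappa)$, some test with memory $M$ has power at least $1/m^*$.*

*Proof.* I construct tests $T_1,\dots,T_{m^*}$ whose powers sum to at least one.

*The records.* Each test is idle until a date $t_0\ge2$. From then on it tracks $B_t(q)$ and $L_t(q)$ by rounding as above, omitting the first $t_0$ terms. The resulting values $\hat B_t$ and $\hat L_t$ have bounded error. It also keeps a date $a\le t$, a counter $n\le t$, and one bit indicating whether an alarm sounds in the current period. These records take at most $C\log t$ bits for an absolute constant $C$. Choose $t_0$ so that

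$$M'(t)=M(t)-C\log t\ge0\quad\text{for }t\ge t_0.$$

The remaining memory holds the string $\omega_{a+1:t}=(\omega_{a+1},\dots,\omega_t)$, starting with $a=t_0$. Let $\bar P(\omega_{a+1:t})$ be its marginal probability. If appending $\omega_t$ makes this probability less than $2^{-M'(t)}$, call $t$ an *overflow date*, erase the string, and set $a=t$. For each $a$ and $t$, at most $2^{M'(t)}$ strings can be held. The test therefore has memory $M$.

*The verdict.* Test $T_i$ sounds two kinds of alarm.

- At an overflow date, it sounds a *score alarm* if $\hat B_t/g(t)\le i\kappa+1/(n+1)$, where $n$ is the number of earlier score alarms.
- At any other date, it sounds a *likelihood alarm* if $\hat L_t-\log\bar P(\omega_{a+1:t})<\log t-a$.

The expert passes if there are finitely many alarms.

Let $E$ be the event that there are infinitely many overflow dates. These dates depend only on $\omega$. On $E$, there are finitely many score alarms if and only if the lower limit of $B_t(q)/g(t)$ along overflow dates strictly exceeds $i\kappa$.

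*Likelihood alarms.* Outside $E$, the date $a$ is eventually constant. Since $\bar P(\omega_{a+1:t})\ge\bar P(\omega^t)$, Lemma 1(b) implies that a false expert triggers an alarm at all large dates. She therefore almost surely fails outside $E$.

For fixed $a\le t$, summing over histories gives

$$\Pr\big(\bar P(\omega^t)<2^{-a}t^{-3}\bar P(\omega_{a+1:t})\big)\le t^{-3}.$$

By the Borel–Cantelli lemma, almost surely only finitely many pairs $(a,t)$ satisfy the inequality inside the probability. Lemma 1(c) then gives, for the true expert,

$$\hat L_t-\log\bar P(\omega_{a+1:t})\ge K_t-a-3\log t-O(1),$$

uniformly in $a\le t$. Since $K_t/\log t\to\infty$, she almost surely triggers finitely many likelihood alarms. In particular, she passes outside $E$.

*Score alarms.* On $E$, let $V$ be the lower limit of $B_t(\bar p)/g(t)$ along overflow dates. Lemma 1(a) gives $V\ge0$. At an overflow date, $\bar P(\omega^t)<2^{-M'(t)}$, so

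$$t+\log\bar P(\omega^t)\le(1+o(1))g(t).$$

By convexity and Lemma 1(a), along these dates,

$$t\,\varphi(A_t/t)\le I_t\le(1+o(1))g(t).$$

Hence $A_t\le(\beta+o(1))g(t)$ along these dates, and $V\le\beta$.

The true expert's lower limit of $B_t(p)/g(t)$ along overflow dates strictly exceeds $V+\kappa$, again by Lemma 1(a). It is also at most $1/(4\gamma)$, since $B_t\le t/4$. Thus, almost surely on $E$,

$$0\le V\le\min\{\beta,\ 1/(4\gamma)-\kappa\}\le m^*\kappa.$$

On $E$, the true expert almost surely passes $T_i$ if $V\ge(i-1)\kappa$. By Lemma 1(b), every false expert almost surely fails it if $V\le i\kappa$. Therefore

$$\Pi(T_i,\mu)\ge\Pr(E^c)+\Pr\big(E\cap\{(i-1)\kappa\le V\le i\kappa\}\big).$$

The right-hand sides sum to at least one. $\square$

## 5 Example

This section constructs priors showing that neither Proposition 1 nor the need for nearly perfect recall can be improved upon.

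Consider a word of $m$ fair bits and an independent integer $J$, uniform on $\{0,\dots,m-1\}$. One expert knows the first $J$ bits in advance, and another knows the first $J+1$. A tester who does not know $J$ can distinguish them with advantage at most $1/m$. The construction makes $J$ and the first expert's knowledge functions of past outcomes, while hiding both from the tester. To obtain the exact constant, it also replaces individual bits with more useful information about the word.

### 5.1 Levels of knowledge

Let $X$ be uniform on $\{0,1\}^N$, and let $\Phi$ be a bijection of this set. Write $\Phi^k(X)$ for the first $k$ bits of $\Phi(X)$, and define

$$\pi_i^k(X)=\Pr\big(X_i=1\mid X_1,\dots,X_{i-1},\Phi^k(X)\big),\qquad b(k)=\mathbb E\sum_{i\le N}(\pi^k_i-\tfrac12)^2.$$

Then $b(0)=0$ and $b(N)=N/4$. For $k<k'$, orthogonality of conditional expectations gives

$$\mathbb E\sum_{i\le N}(\pi_i^{k'}-\pi_i^k)^2=b(k')-b(k).\tag{2}$$

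A *ladder with $m$ steps* consists of $N$, $\Phi$, and integers $0=k_0<k_1<\dots<k_m\le N$. The forecasts $\pi_i^{k_j}$ are its *level-$j$* forecasts.

**Lemma 2.** *Let $m\ge1$ and $\lambda,\rho>0$ satisfy $m\lambda<1/4$ and $\varphi((m-1)\lambda)<\rho$. There is a ladder with $m$ steps such that $k_{m-1}<\rho N$ and $b(k_{j+1})-b(k_j)>\lambda N$ for all $j<m$.*

*Proof.* Choose $x\in(0,\frac12)$ with $(m-1)\lambda<x^2$ and $\varphi(x^2)<\rho$. Let $D$ be the size of a Hamming ball of radius $(\frac12-x)N$, so that $\log D=(1-\varphi(x^2))N+o(N)$.

For a subspace $C\subseteq\mathbb F_2^N$, let $u(C)$ be the fraction of points farther than $(\frac12-x)N$ from $C$. Adding a uniformly random generator makes this fraction $u(C)^2$ in expectation. Starting from $C=\{0\}$, we can therefore add $\lceil\log(N2^N/D)\rceil$ generators to obtain $u(C)\le e^{-N}<2^{-N}$, which forces $u(C)=0$. For large $N$, the dimension $k$ of this subspace is less than $\rho N$.

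Choose a representative of minimum weight in each coset of $C$. Every $X$ is uniquely the sum of some $c\in C$ and a representative, and it differs from $c$ in at most $(\frac12-x)N$ places. Let $\Phi(X)$ consist of a $k$-bit name for $c$ followed by an $(N-k)$-bit name for the coset. Since $\Phi^k(X)$ determines $c$,

$$\sum_i\mathbb E\,|\pi_i^k-\tfrac12|\ge\sum_i\big(\Pr(X_i=c_i)-\tfrac12\big)\ge xN.$$

The Cauchy–Schwarz inequality gives $b(k)\ge x^2N$.

Each further bit of $\Phi(X)$ carries $\ln2$ nats of information about $X$. By (2), Pinsker's inequality, and the chain rule, it raises $b$ by at most $(\ln2)/2<1$. Let $k_{j+1}$ be the least integer with $b(k_{j+1})>b(k_j)+\lambda N$. Inductively, $b(k_j)\le j(\lambda N+1)$. For large $N$, all of $k_1,\dots,k_m$ exist because $m\lambda<1/4$. Moreover, $b(k_{m-1})<x^2N\le b(k)$, so $k_{m-1}<k<\rho N$. $\square$

### 5.2 The priors

The next lemma is the standard existence result for strong extractors (see Vadhan (2012), Chapter 6). Distances between distributions are in total variation.

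**Lemma 3.** *Let $n\ge1$, let $\mathcal Y$ be a nonempty finite set, let $\eta\in(0,1)$, and put $\ell=\lceil\log(n/\eta^2)\rceil$. There is a map $F:\{0,1\}^n\times\{0,1\}^\ell\to\mathcal Y$ with the following property. Suppose that $X$ takes each value with probability at most $2^{-h}$, that $W$ is a function of $X$ with at most $2^w$ values, and that*

$$h-w\ge\log|\mathcal Y|+3\log(1/\eta)+1.$$

*If $S\in\{0,1\}^\ell$ and $U\in\mathcal Y$ are uniform and $X,S,U$ are independent, then $(W,S,F(X,S))$ is within $2\eta$ of $(W,S,U)$.*

*Proof.* Let $D=\lceil|\mathcal Y|/\eta^2\rceil$ and choose $F$ uniformly at random. Fix a set of size $D$ on which $X$ is uniform, and a set $G\subseteq\{0,1\}^\ell\times\mathcal Y$. By Hoeffding's inequality, the chance that $F$ satisfies

$$\Pr((S,F(X,S))\in G)>\Pr((S,U)\in G)+\eta$$

is at most $\exp(-2\eta^2D2^\ell)\le\exp(-nD-|\mathcal Y|2^\ell)$. There are at most $2^{nD+|\mathcal Y|2^\ell}$ choices of the two sets, so some $F$ avoids all these events.

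Every distribution with point probabilities at most $1/D$ is a mixture of uniform distributions on sets of size $D$. For such a distribution, $(S,F(X,S))$ is therefore within $\eta$ of $(S,U)$. Values of $W$ with probability below $\eta2^{-w}$ have total probability at most $\eta$. Given any other value, the point probabilities of $X$ are at most $2^{w-h}/\eta\le1/D$. $\square$

Fix a forgetting rate $g$ and a large integer $r_0$. For $r\ge r_0$, let $t_r=\lceil g^{-1}(r^2)\rceil$. *Round* $r$ consists of dates $t_r+1,\dots,t_{r+1}$. Rounds are grouped into consecutive *stages*, and there may be a single infinite stage. Each stage has a ladder and a number $c>0$. Its first round is called *opening*. Set $n_r=0$ in an opening round and $n_r=\lfloor2cr\rfloor$ otherwise.

Round $r$ begins with a *seed* $S_r$ of $\ell_r=\lceil\log(t_rr^4)\rceil$ outcomes, followed by $n_r$ *words* of $N$ outcomes each. Every outcome outside the words is a fresh fair bit. This includes the seeds and the outcomes up to $t_{r_0}$. Let

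$$Y_r=F_r(\omega^{t_r},S_r)\in\mathcal Y_r,$$

where $F_r$ comes from Lemma 3 with $\eta=r^{-2}$.

- In an opening round, $\mathcal Y_r=\{0,\dots,m-1\}$. The value $Y_r$ is the stage's *rung*, denoted $J$.
- In any other round, $\mathcal Y_r=(\{0,1\}^{k_{m-1}})^{n_r}$. The value $Y_r$ gives each word a *label*.

The parameter $\theta$ assigns $N$ secret bits to every word. Under $P_\theta$, each word $X$ is drawn uniformly subject to two constraints. The first $k_J$ bits of $\Phi(X)$ equal the first $k_J$ bits of its label. The next $k_{J+1}-k_J$ bits equal its first $k_{J+1}-k_J$ secret bits. The prior $\mu$ is the law of $P_\theta$ when all secret bits are independent and fair.

Under $\bar P$, each word is uniform subject only to the first constraint. Hence **within words, $p$ is the level-$(J+1)$ forecast and $\bar p$ is the level-$J$ forecast.** Elsewhere both equal $1/2$.

I require that, for some $\alpha\in(0,1/3)$ and all $r\ge r_0$,

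$$\ell_r+Nn_r\le t_{r+1}-t_r,\tag{3}$$

$$\sum_{s=r_0}^r\log|\mathcal Y_s|\le(1-3\alpha)r^2,\tag{4}$$

$$\alpha r^2\ge6\log r+1\quad\text{and}\quad t_r\ge(1-\alpha)r^2.\tag{5}$$

Since $r^2/t_r\to\gamma\le1$, (5) holds for large $r_0$. So does (3), provided that $cN$ is the same in all stages and $cN\gamma<1$. Indeed, convexity of $g^{-1}$ gives $t_{r+1}-t_r\ge(2-o(1))t_r/r$, whereas $\ell_r=o(t_r/r)$ and $Nn_r\le(2cN\gamma+o(1))t_r/r$.

Under $\bar P$, each word takes any given value with conditional probability at most $2^{k_{m-1}-N}$. Thus Lemma 3 applies to $X=\omega^{t_r}$ with $h=t_r-\sum_s\log|\mathcal Y_s|$, where the sum is over non-opening rounds $s<r$. The $\log m$ bits needed to describe the current rung are counted in (4) by its opening round. Conditions (4) and (5) therefore give the following property.

> **(H)** Let $W$ consist of a function of $\omega^{t_r}$ with at most $2^{t_r-(1-2\alpha)r^2}$ values, together with the current rung if $r$ is not opening. Then $(W,S_r,Y_r)$ is within $2r^{-2}$ of $(W,S_r,U)$, where $U$ is independent and uniform on $\mathcal Y_r$.

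**Lemma 4.** *Let $r$ be an opening round, and let $q^{(r)}$ equal $p$ through date $t_r$ and $\bar p$ afterwards. If a test satisfies $\log|Z_{t_s}|\le t_s-(1-\alpha)s^2$ for all $s\ge r$, then*

$$\big|\Pr(p\text{ passes})-\Pr(q^{(r)}\text{ passes})\big|\le\sum_{\text{stages from round }r\text{ on}}\frac1m+4\sum_{s\ge r}s^{-2}.$$

*Proof.* For $s\ge r$, define an experiment $Q_s$ that generates outcomes as $\bar P$ does, except that $Y_s,Y_{s+1},\dots$ are replaced by fresh uniform variables. Let $Q_\infty$ be the experiment with no replacement. In every experiment, define two forecast sequences as functions of the words and rungs. The first uses level $J+1$ in every word. The second uses level $J+1$ before round $r$ and level $J$ afterwards. Both equal $1/2$ outside words. Under $Q_\infty$, these sequences have the same joint laws with $\omega$ as $p$ and $q^{(r)}$.

Under $Q_r$, a word is uniform whatever its rung, because its label is uniform. The rungs from round $r$ on are therefore independent of each other and of $\omega$. The two sequences are produced from $\omega$ by the same rule, using levels uniform on $\{1,\dots,m\}$ in one case and on $\{0,\dots,m-1\}$ in the other. Their passing probabilities under $Q_r$ differ by at most $\sum1/m$.

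Now fix either sequence, and let $v=(\liminf_tu^i_t)_{i\le d}$. It suffices to prove that

$$|Q_r(G)-Q_\infty(G)|\le2\sum_{s\ge r}s^{-2}\tag{6}$$

for every Borel event $G$ determined by $v$. By the monotone class theorem, we may assume that $G$ is a Boolean combination of finitely many conditions $v^i>y$ with $y\in\mathbb R$.

Replace each such condition by $\min_{a\le t\le t_n}u_t^i\ge y+\zeta$, and call the resulting event $G'$. Its indicator converges pointwise to that of $G$ as first $n\to\infty$, then $a\to\infty$, and then $\zeta\downarrow0$. Starting at date $a$, add to the state one bit per condition, recording whether that condition has held so far. Then $G'$ is determined by the enlarged state at $t_n$. The number of added bits is fixed, so for large $a$ the enlarged state at $t_s$ takes at most $2^{t_s-(1-2\alpha)s^2}$ values for every $s\ge r$.

Let $r\le s<n$. The experiments $Q_s$ and $Q_{s+1}$ both agree with $Q_\infty$ through date $t_s$. The forecasts up to that date, and hence the enlarged state, are functions of $\omega^{t_s}$. Let $W$ be that state, together with the current rung if $s$ is not opening. In both experiments, all later states are generated by the same rule from $(W,S_s,Y_s)$ and fresh randomness. By (H),

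$$|Q_s(G')-Q_{s+1}(G')|\le2s^{-2}.$$

Also $Q_n(G')=Q_\infty(G')$. Summing over $s$ and taking the three limits proves (6). $\square$

### 5.3 The lower bounds

**Proposition 2.** *Let $g$ be a forgetting rate, let $M\ge0$ satisfy $(t-M(t))/g(t)\to1$, and let $\kappa>0$ satisfy $4\gamma\kappa<1$. For every $\delta>0$, there is a prior in $\mathcal P(g,\kappa)$ under which every test with memory $M$ satisfies*

$$\big|\Pr(p\text{ passes})-\Pr(\bar p\text{ passes})\big|\le1/m^*+\delta.$$

*In particular, every such test has power at most $1/m^*+\delta$.*

*Proof.* Let $m=m^*$. By (1), $(m-1)\kappa<\beta$ and $m\kappa\gamma<1/4$. For $\rho>\gamma$ sufficiently close to $\gamma$, it follows that

$$m\rho\kappa<1/4\quad\text{and}\quad\varphi((m-1)\rho\kappa)<\rho.$$

This uses continuity when $\gamma>0$, and $\varphi'(0)=1/\beta$ when $\gamma=0$.

Take the ladder from Lemma 2 with $\lambda=\rho\kappa$. Use a single stage with $c=1/(\rho N)$, and let $\Delta=\min_j[b(k_{j+1})-b(k_j)]$. Then

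$$cN\gamma<1,\qquad ck_{m-1}<1,\qquad c\Delta>\kappa.$$

Choose $\alpha>0$ with $ck_{m-1}<1-3\alpha$. The left side of (4) is at most $\log m+ck_{m-1}r(r+1)$, so (3)–(5) hold for large $r_0$. Increase $r_0$ until $4\sum_{s\ge r_0}s^{-2}\le\delta$ and $M(t_s)\le t_s-(1-\alpha)s^2$ for all $s\ge r_0$. Since $q^{(r_0)}=\bar p$, Lemma 4 gives the stated inequality.

It remains to check the edge. In a round $r>r_0$, (H) shows that $(J,Y_r)$ is within $2r^{-2}$ of $(J,U)$. With uniform labels, the words are independent and uniform given $J$. Each then contributes to the edge an amount in $[0,N]$ whose mean is at least $\Delta$, by (2). For every $\xi>0$, Hoeffding's inequality gives

$$\Pr\big(K_{t_{r+1}}-K_{t_r}<n_r(\Delta-\xi)\big)\le\exp(-2n_r\xi^2/N^2)+2r^{-2}.$$

These bounds are summable, so $\liminf_rK_{t_r}/r^2\ge c\Delta$ almost surely. Since $g(t)=(1+o(1))r^2$ throughout round $r$, the prior belongs to $\mathcal P(g,\kappa)$. $\square$

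Propositions 1 and 2 together give the exact trade-off.

**Corollary 1.** *Let $g$ be a forgetting rate, and let $M\ge0$ satisfy $(t-M(t))/g(t)\to1$ and $\min\{M(t),g(t)\}/\log t\to\infty$. For $\kappa>0$ with $4\gamma\kappa<1$,*

$$\inf_{\mu\in\mathcal P(g,\kappa)}\ \sup_{T\text{ with memory }M}\Pi(T,\mu)=\frac1{m^*}.$$

*Every prior in $\mathcal P(g,\kappa)$ has a perfect test with memory $M$ if and only if $\kappa\ge\min\{\beta,1/(8\gamma)\}$.*

When $\gamma>0$, the threshold for perfect testing is an edge of $\min\{\varphi^{-1}(\gamma),1/8\}$ per period. Since $\varphi(1/8)\approx0.399$, a tester with $0.6t$ bits faces exactly the same threshold as one with $\sqrt t$ bits.

The last result allows arbitrarily slow forgetting. A single prior also defeats every constant addition to the tester's memory.

**Proposition 3.** *Let $g$ be any forgetting rate, and let $\psi(t)=o(g(t))$. There are a prior and a strategy $\sigma$ for the false expert such that:*

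*(i) almost surely, $K_t\to\infty$ and $K_t\ge\psi(t)$ for all large $t$;*

*(ii) every test with memory $t-g(t)+O(1)$ that passes the true expert with positive probability also passes $\sigma$ with positive probability.*

*Proof.* Replacing $\psi$ by $\max\{\psi,\sqrt g\}$, assume that $\psi(t)\to\infty$. Use infinitely many stages, with opening rounds $r_0=R_1<R_2<\cdots$. In stage $i$, let $\Phi$ be the identity and take

$$N=m=2^i,\qquad k_j=j,\qquad c=2^{-i-1}.$$

Then $cN=1/2$ and $\log|\mathcal Y_r|\le r$ in every round. Thus (3)–(5) hold with $\alpha=1/12$ for large $r_0$, however the later opening rounds are chosen.

Every word contributes exactly $1/4$ to the edge. Let $r$ be a round in stage $i\ge2$. Each earlier non-opening round $s$ contains at least $\lfloor2^{-i}s\rfloor$ words, and at most $i$ earlier rounds are opening. If $R_i$ is large enough, it follows that $K_{t_r}\ge2^{-i-4}r^2$. Since $\psi=o(g)$, we may also choose $R_i$ so that $\psi(t)\le2^{-i-4}r^2$ throughout every round $r\ge R_i$. This proves (i).

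The false expert draws $i\ge1$ with probability $2^{-i}$, and draws her own independent copy $\theta'$ of the secret bits. She follows $P_{\theta'}$ through date $t_{R_i}$, reporting $1/2$ after histories that it rules out. Afterwards she reports $\bar p$. Only finitely many secret bits matter before round $R_i$. She guesses all of them correctly with a positive probability that does not depend on $(\theta,\omega)$. On that event her forecasts are $q^{(R_i)}$.

A test as in (ii) satisfies the hypothesis of Lemma 4 at $r=R_i$ for all large $i$. Hence

$$\Pr(q^{(R_i)}\text{ passes})\ge\Pr(p\text{ passes})-2^{1-i}-4\sum_{s\ge R_i}s^{-2}.$$

The right side is positive for large $i$, so $\sigma$ passes with positive probability. $\square$

Every function tending to infinity eventually dominates some forgetting rate: interpolate linearly between the values $0,1,2,\dots$ at dates whose gaps increase fast enough. Proposition 3 therefore applies to **every** memory bound with $t-M(t)\to\infty$. Taking $g(t)=\eta t$ with $\eta\in(0,1)$ shows that $(1-\eta)t$ bits can be insufficient even when the guaranteed edge per period vanishes as slowly as one likes.

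## 6 Discussion

The false expert in Proposition 2 has no private information and does not randomize. She reports the forecasts implied by the tester's own prior. Stewart's test rejects this strategy on sight. With limited memory, the tester cannot reliably recognize those forecasts as her own.

The two lower bounds order their quantifiers differently. In Proposition 2, the prior is chosen after the memory bound, and the loss of power is substantial. For a fixed prior with divergent edge, a likelihood comparison over a long finite horizon has power close to one, and it needs only a large constant amount of memory. Proposition 3 shows that no constant addition to $t-g(t)$ bits removes the remaining error.

These are worst-case results. The priors in Section 5 are deliberately nonstationary, and particular priors may need far less memory. I have not determined how much of the $3\log t$ term in the general upper bound is necessary. The lower bounds also rely on the true expert supplying only her forecasts. An expert who could send other messages might be able to keep the records on the tester's behalf, provided that the tester could verify them.
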